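# An Entropy Criterion for Existence of the MLE in Large Binary Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract:** The log-linear model with all two-way interactions among $k$ binary variables never has a maximum likelihood estimate (MLE) with $k$ or fewer observations. We determine when one more observation is enough. Let the variables be independent with success probability $p$, and let $k\to\infty$. If the entropy of one variable exceeds $1/2$ nat, then with probability tending to one the MLE exists with exactly $k+1$ observations, as it does for normal data. If the entropy is below $1/2$, then the MLE fails to exist even with $k+k/(\log k)^2$ observations, and the MLE in the Barndorff-Nielsen completion is the empirical distribution. The transitions occur at $p\approx0.1997$ and $p\approx0.8003$.

## 1. Introduction

Geyer [8] showed how to decide whether the MLE in a discrete exponential family exists for given data, and how to proceed when it does not. His linear programs treat one table at a time. They do not say how many observations a model needs, or which feature of the population determines that number.

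We take up these questions for the model with all two-way interactions, also called the Ising model. It is the smaller of the two models in Geyer's contingency table example. Its analog for continuous data is the multivariate normal model, in which $k+1$ observations are necessary and almost surely sufficient, whatever the population.

For binary data $k+1$ observations are still necessary. We prove that their sufficiency undergoes a sharp phase transition, governed by entropy. On one side of the transition, all $k(k+1)/2$ parameter estimates are finite and all $2^k$ cells get positive fitted probability. On the other side, only the observed cells do.

Section 2 gives examples, Section 3 states the results, and the appendix contains the proofs.

## 2. Examples

### 2.1. A Small Table

Take $k=3$ and four observations. If they are $000,011,101,110$, every two-way margin is uniform, so the MLE exists and is the uniform distribution. If they are $000,100,010,001$, the function $x_1x_2+x_1x_3+x_2x_3$ is zero on the observed cells and positive on the others. It gives a generic direction of recession, and the MLE in the completion is the empirical distribution. Our theorem says that these two extremes are the typical outcomes in large tables.

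### 2.2. A Large Table

Suppose $k+1$ subjects answer $k$ unrelated yes-or-no questions, with $k$ large. If each answer is yes with probability $0.25$, the entropy is $0.562$ and the MLE almost certainly exists. If the probability is $0.15$, the entropy is $0.423$ and the fit is almost certainly completely degenerate. In both cases every two-way marginal count is of order $k$, so the margins give no warning.

The following heuristic, which is not a proof, explains the constant. Each cell is a unique affine combination $\sum_r c_rX_r$ of the observations, and the ellipsoid $\sum_r c_r^2=1$ passes through all of them. A typical cell falls inside it with probability about $e^{-k/2}$. If the entropy is $h$, there are about $e^{kh}$ typical cells. So the ellipsoid can be expected to separate the data from the other typical cells exactly when $h<1/2$.

## 3. Theory

### 3.1. The Model and Its Directions of Recession

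Fix $0<p<1$ and put $h=-p\log p-(1-p)\log(1-p)$. Code each variable to have mean zero and variance one. It then has a law $\pi$ on a two-point set $\mathcal A$, whose diameter we call $2\Delta$. If $\kappa$ is the third moment of $\pi$, then
$$a^2=1+\kappa a,\qquad a\in\mathcal A. \tag{1}$$
The *cells* are the points of $\mathcal A^k$. The data form an $n\times k$ matrix $X$ with independent entries of law $\pi$, rows $X_r$ and columns $\xi_i$.

The model consists of the distributions proportional to $e^{-F(x)}$, where $F$ is a polynomial of degree at most two. Call $F$ *centered* if $\sum_rF(X_r)=0$. Directions of recession correspond to centered $F$ that are nonnegative on every cell. Directions of constancy correspond to $F$ that vanish on every cell. The MLE exists if and only if these two classes coincide [8, Theorem 4]. The limiting conditional model (LCM) is supported on the cells where all directions of recession vanish.

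### 3.2. The Entropy Criterion

We write w.h.p. for "with probability tending to one as $k\to\infty$."

**Theorem 1.**

(a) *If $n\le k$, the MLE does not exist.*

(b) *If $h>1/2$ and $n\ge k+1$, then w.h.p. the MLE exists. For $n=k+1$, w.h.p. the fitted distribution has entropy at least $(h-1/2)k-o(k)$.*

(c) *If $h<1/2$ and $n\le k+k/(\log k)^2$, then w.h.p. some direction of recession vanishes only at the observed cells, and the MLE in the completion is the empirical distribution.*

This also determines the degrees of freedom of the test that Geyer credits to Fienberg [8, Section 3.15].

**Corollary 2.** *Let $n=k+1$, and test the two-way model against any larger log-linear model. If $h>1/2$, then w.h.p. the adjusted degrees of freedom equal the nominal ones. If $h<1/2$, then w.h.p. they are zero.*

### 3.3. Comparison with Earlier Work

Existence of the MLE for a given table is treated in [5; 6; 8; 19]. Bogdan, Bosy and Skalski [2] study uniformly distributed samples and find the threshold $\log_2k$ for the main effects model.

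Johnson and Sullivant [11] study the smallest sample size at which existence is possible. For our model, Skalski and Stroiński [14] exhibit $k+1$ special cells for which the MLE exists and conjecture that no smaller set works. The elementary part (a) confirms this. Such results do not describe typical samples, nor their dependence on the population.

The closest analog of Theorem 1 is the phase transition in logistic regression [3; 4]. There the number of constraints on a direction of recession is comparable to the number of parameters. Here there are $2^k$ constraints and order $k^2$ parameters.

Part (b) uses a second moment method like that for the symmetric perceptron [1], together with the cavity idea from spin glass theory. Other borrowed ideas are credited where they occur.

### 3.4. Conventions and Cited Results

Put $L=\log k$. The letter $C$ denotes constants that may depend on $p$ and on other fixed quantities. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\varphi_s$ for the $N(0,s^2)$ density.

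A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We write $A\prec B$ or $A=O_\prec(B)$ if, for each $\epsilon>0$, $|A|\le n^\epsilon B$ uniformly outside an event of negligible probability.

We use the following results. In (T1)–(T5), entries are independent with law $\pi$.

* **(T1)** For a vector $\xi$ and a fixed matrix $B$, $\Pr(|\xi^TB\xi-\operatorname{tr}B|>t)\le2\exp\{-\min(t^2/\|B\|_F^2,\,t/\|B\|)/C\}$ [18, Theorem 6.2.1].
* **(T2)** A matrix with $j$ rows, restricted to a fixed subspace of dimension $d$, has norm at most $C(\sqrt j+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ [18, Theorem 4.6.1].
* **(T3)** For $N\ge k$, the least singular value of an $N\times k$ matrix is below $\epsilon(\sqrt N-\sqrt{k-1})$ with probability at most $(C\epsilon)^{N-k+1}+e^{-N/C}$ [13].
* **(T4)** A $k\times k$ matrix plus a fixed matrix of norm at most $k^2$ has least singular value at least $k^{-C}$ with probability $1-O(1/k)$ [16].
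* **(T5)** If $n/k\to1$, the spectral distribution of $X^TX/n$ converges in probability to the Marchenko–Pastur law on $[0,4]$, under which $\log\lambda$ has mean $-1$ [12].
* **(T6)** A polynomial of degree at most four in Gaussian variables exceeds $t$ times its $L^2$ norm in absolute value with probability at most $Ce^{-\sqrt t/C}$ [10].

### 3.5. Two Inequalities

The same two inequalities control both sides of the transition, which is why the critical values agree.

**Lemma 3.** (a) *If $a$ is a two-valued random variable and $S$ is any random variable, then*
$$\operatorname{Ent}(a\mid S)\le\operatorname{Ent}(a)\,\{E\operatorname{var}(a\mid S)/\operatorname{var}a\}^{1/2}.$$
(b) *If $|\rho|\le1$ and $q$ is real, then $1-2\rho q+q^2\ge(1-q^2)\sqrt{1-\rho^2}$.*

### 3.6. Low Entropy: A Generic Direction of Recession

In this subsection $n=k+l$ with $l=\lfloor k/L^2\rfloor$. Put $c(x)=X(X^TX)^{-1}x$ and $H=X(X^TX)^{-1}X^T$. Let $\bar x$ be the average of the coordinates of $x$. We treat cells near an observation and cells far from all observations separately.

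**Lemma 4.** *There is $\delta_0>0$ such that w.h.p. the following hold for all $r$. First, $H_{rr}=k/n+O(k^{-1/2})$. Second, if a cell $x\ne X_r$ differs from $X_r$ in at most $\delta_0k$ places, then $w=c(x)-c(X_r)$ satisfies $|w|^2\ge L^2/(Ck)$ and $|w_r|\le|w|^2/8$.*

**Lemma 5.** *If $h<1/2$, there is $\delta>0$ such that w.h.p. every cell differing from each row in more than $\delta_0k$ places has $|\bar x|>\delta$ or $|c(x)|>1+\delta$.*

The direction of recession will be
$$F(x)=|c(x)|^2-\frac kn+\frac{2\bar x^2}{\delta^2}+\sum_r\omega_rc_r(x)^2, \tag{2}$$
with small coefficients $\omega_r$ chosen to make $F$ vanish on the data.

### 3.7. High Entropy: A Measure on the Cells

In this subsection $n=k+1$. We construct a measure under which every centered quadratic takes negative values.

Write $c\in\mathbb R^n$ as $c=t_0\mathbf 1/n+z/\sqrt n$ with $z\in\mathbf 1^\perp\cong\mathbb R^k$. Let $\bar\xi_i$ be the mean of column $i$, and put $u_i=(\xi_i-\bar\xi_i\mathbf 1)/\sqrt n$. Then
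$$t_i:=\langle\xi_i,c\rangle=t_0\bar\xi_i+\langle u_i,z\rangle .$$
W.h.p. the matrix $\mathcal U$ with columns $u_i$ has bounded norm, by (T2). Its least singular value is w.h.p. at least $n^{-C_1}$ for some $C_1>0$, by (T4) applied to the rows $X_r-X_n$ given $X_n$. Put $\sigma=n^{-C_1-10}$.

Let $R^2$ be either $k-1$ or $k+L^2$. For $j\ge0$, let $\mu_j$ be the law of $c$ when $t_0$ is uniform on $[1-\sigma,1+\sigma]$ and $z$ is independent of it, with density proportional to $(R^2-|z|^2)^j$ on $|z|\le R$. Stirling's formula gives $\mu_j\le n^C\gamma$, where $\gamma=N(0,I/n)$. Integration by parts gives
$$\int z\,\Phi\,d\mu_j=\frac{R^2}{k+2j+2}\int\nabla_z\Phi\,d\mu_{j+1}. \tag{3}$$

**Good vectors and regular tuples.** For a tuple $c^1,\dots,c^d$, with $d$ fixed, put $v_r=(c_r^1,\dots,c_r^d)$ and
$$D(\theta)=\sum_r\sin^2(\Delta\langle\theta,v_r\rangle).$$
The tuple is *nonlattice* if $D(\theta)\ge L^2$ whenever $\sqrt n/L^2\le|\theta|\le n/\sigma$. Let $\mathcal G_0$ consist of the single vectors $c$ that satisfy this with $2L^2$ in place of $L^2$, and also
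$$|t_0-1|\le\sigma,\quad 0\le R^2-|z|^2\le\tfrac12L^2,\quad \max_r|c_r|\le \frac L{\sqrt n},\quad n\Big|\sum c_r^3\Big|\le L^{2/3},\quad n\sum c_r^4\le4 .$$
Let $\mathcal G$ be the $n^{-C}$-neighborhood of $\mathcal G_0$, with $C$ so large that these quantities change by at most $o(\sigma)$ on it. Choose a smooth $\chi$ with values in $[0,1]$ that equals one near $\mathcal G_0$, is supported in $\mathcal G$, and has derivatives of each order polynomially bounded in $n$.

A nonlattice tuple from $\mathcal G$ is *regular* if, for $a\ne b$ and all $e$,
$$|\langle c^a,c^b\rangle|\le \frac{L^{C_0}}{\sqrt n},\qquad\Big|\sum_r c^a_rc^b_rc^e_r\Big|\le \frac{L^{C_0}}n,\qquad\Big|\sum_r(c^a_rc^b_r)^2-\frac1n\Big|\le \frac{L^{C_0}}{n^{3/2}},$$
where $C_0$ is a large constant. For a pair $c,c'$, let $q$ be the cosine of their angle, and write $t=\langle\xi,c\rangle$ and $t'=\langle\xi,c'\rangle$ for a generic column $\xi$.

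**Weights.** Let $\psi$ be the convolution of $\pi$ with a fixed smooth even density rescaled to have support $[-\sigma,\sigma]$. Put $U=\psi/\varphi_1=\sum_{a\in\mathcal A}U_a$, where $U_a$ is the bump at $a$. Put $\bar U(c)=EU(t)$.

Let $x(c)$ be the cell nearest to $(t_1,\dots,t_k)$, and let $\mathcal T$ be the set of cells with $|\sum x_i|\le n^{0.55}$. Our measure is
$$d\nu=\chi W\,d\mu_0,\qquad W(c)=\sum_{x\in\mathcal T}\prod_iU_{x_i}(t_i).$$

Assign *rank* 3 to $U-1$, rank $(3-j)_+$ to the derivative $U^{(j)}$ for $j\ge1$, and rank 1 to $tU(t)$.

**Lemma 6.**

(a) *The complement of $\mathcal G_0$ is $\mu_j$-negligible. Among tuples from $\mathcal G$, those that are not nonlattice have Gaussian measure at most $n^{-n/4+o(n)}$, and the irregular ones have measure at most $C\exp(-L^{C_0/2}/C)$.*

(b) *For a regular tuple and functions $g_a$ of total rank $\varrho$, $E\prod_ag_a(\langle\xi,c^a\rangle)\prec n^{-\varrho/4}$.*

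(c) *On $\mathcal G$, $\bar U^k=n^{o(1)}$. Up to a factor $1+O_\prec(n^{-1/4})$, it depends only on $\hat z=z/|z|$.*

(d) *For a regular pair, $E\,tU(t)$ and $E\,tU(t)U(t')$ are $O_\prec(n^{-1/2})$, and for a fixed polynomial $P_0$,*
$$nEU'(t)U'(t')=P_0(\sqrt k\langle\hat z,\hat z'\rangle)+O_\prec(n^{-1/4}).$$

(e) *For a nonlattice pair from $\mathcal G$ with $|q|\le n^{-1/5}$, $EU(t)U(t')\le1+o(q^2)+L^C/n$, where $C$ does not depend on $C_0$.*

From here on assume $h>1/2$. The assumption enters only through the next lemma.

**Lemma 7.** *Let $J$ contain all but boundedly many columns, and put*
$$V(c)=\prod_{i\in J}U(t_i)\;1\Big\{\Big|\sum_{i\in J}x_i(c)\Big|\le2n^{0.55}\Big\}.$$
*The integral of $EV(c)V(c')$ against $\gamma\otimes\gamma$ over irregular pairs from $\mathcal G$ is negligible. Also, w.h.p. $\nu\{x(c)=x\}\le e^{-(h-1/2)k+o(k)}$ for every cell $x$.*

**Lemma 8.** *Let $I$ be a set of boundedly many columns. For $i\in I$ let $g_i$ be a derivative of $U$ or the function $tU$, and let $\varrho$ be the total rank. Then*
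$$Z=\int\chi\,1\{x(c)\in\mathcal T\}\prod_{i\in I}g_i(t_i)\prod_{i\notin I}U(t_i)\,d\mu_j$$
*satisfies $Z\prec n^{-\varrho/4}$ and*
$$E\Big(Z-\int\chi\,\bar U^{k-|I|}\prod_{i\in I}g_i(t_i)\,d\mu_j\Big)^2\prec n^{-(\varrho+1)/2}. \tag{4}$$

For an ordered tuple $I$ of distinct columns, write $Z_j(I)$ for $Z$ with every $g_i=U'$. Put $\Phi_I=\prod_{i\in I}U'(t_i)$ and $\zeta(I)=\int\Phi_I\,d\mu_0$. Set $Z_j(I)=\zeta(I)=0$ if an index is repeated.

**Lemma 9.** *For tuples of fixed lengths, $E\sum_I\zeta(I)^2=O(1)$. W.h.p. $\nu(1)=n^{o(1)}$, and*
$$\big\|\big(Z_j(I)/\nu(1)-\zeta(I)\big)_I\big\|_{\ell^2}\le n^{-1/9},\qquad \big\|\big(\zeta(I,J)-\zeta(I)\zeta(J)\big)_{I,J}\big\|\le n^{-1/9}.$$

Let $\mathcal W$ be the space of symmetric operators $A$ on $\mathbf 1^\perp$ with $\operatorname{tr}A=0$ and $\langle u_i,Au_i\rangle=0$ for all $i$. Put $\bar\nu=\nu/\nu(1)$.

**Theorem 10.** *W.h.p. the following holds simultaneously for all $f(z)=z^TAz+\langle b,z\rangle$ with $A\in\mathcal W$ and $\|f\|^2:=\|A\|_F^2+|b|^2=1$:*
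$$\bar\nu\{f\le-1/n\}\ge1/n .$$

The quantities in Lemmas 8 and 9 do not involve $f$. This is what permits a conclusion for all quadratics at once, including those chosen after seeing the data. When $\kappa\ne0$ the mean of $f$ under $\bar\nu$ need not be small, and the proof removes it by reweighting.

## 4. Discussion

For binary tables, the sample size needed by the two-way model cannot be read off from the number of parameters or from the marginal counts. At the smallest possible sample size it is decided by whether the population has half a nat of entropy per variable.

Several questions remain. We do not treat $h=1/2$, unequal success probabilities, or dependent variables. For $h<1/2$ we do not locate the eventual threshold; we conjecture that it exceeds $(1+\epsilon)k$ for some $\epsilon=\epsilon(p)>0$. The results are asymptotic, and part (b) supplies no algorithm for computing the estimate.

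## Appendix A: Proofs

*Proof of Lemma 3.* Write the entropy of the probabilities $(u,1-u)$ as $\mathcal E(v)$, where $v=u(1-u)$. If $|1-2u|=\tanh s$, then
$$\mathcal E'(v)=2s/\tanh s,\qquad d\mathcal E/d\sqrt v=2s/\sinh s .$$
Since $s$ decreases in $v$, the function $\mathcal E$ is concave in $v$ and convex in $\sqrt v$. (The convexity is used in [20].) Jensen's inequality and monotonicity of $\mathcal E(v)/\sqrt v$ give (a). In (b), the difference of the two sides is a quadratic in $q$ with positive leading coefficient and zero discriminant. □

*Proof of Lemma 4.* Append independent rows to $X$. For $l\le l'\le k$, let $X'$ consist of the first $k+l'$ rows and let $H'$ be its hat matrix. Let $Q$ be the inverse cross-product matrix of $X'$ with row $r$ deleted.

By (T3), $\|Q\|\le Ck/l'^2$. Each $1/Q_{ii}$ is the squared distance of a column from an independent subspace of codimension $l'$. Hence (T1) gives $\operatorname{tr}Q=(k/l')(1+O(L/\sqrt{l'}))$. Applying (T1) again, with $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$, gives
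$$1-H'_{rr}=\frac1{1+X_r^TQX_r}=\frac{l'}{k+l'}\big(1+O(L/\sqrt{l'})\big).$$
All failure probabilities are negligible. The case $l'=l$ is the first assertion.

Let $y$ be a difference of two cells, with $j\ge1$ nonzero entries. Put $\tau=j\log(ek/j)$, and suppose $l'\ge C_2\tau$ for a large constant $C_2$. Let $w'$ be the shortest solution of $X'^Tw'=y$. Hoeffding's inequality and a union bound over $y,r,l'$ give w.h.p.
$$(X_r^TQy)^2\le C\tau|Qy|^2\le C\tau(k/l'^2)\,y^TQy .$$
By the Sherman–Morrison formula,
$$w'_r=(1-H'_{rr})X_r^TQy,\qquad|w'|^2=y^TQy-(1-H'_{rr})(X_r^TQy)^2\ge\tfrac12y^TQy .$$
Thus $|w'_r|\le C|w'|\sqrt{\tau/k}$.

Moreover, $w'$ is orthogonal to the columns outside the support of $y$. On their orthogonal complement, which has dimension $l'+j$, the other $j$ columns have norm at most $C\sqrt{l'}$. By (T2) this holds w.h.p. for all supports. Hence $|w'|^2\ge j/(Cl')$.

Now take $y=x-X_r$ and $l'=\max(l,\lceil C_2\tau\rceil)$, which is at most $k$ if $\delta_0$ is small. Pad $w$ with zeros. Then $w'=H'w$, so $|w|\ge|w'|$. If $l'=l$, then $w=w'$. Otherwise
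$$|w_r-w'_r|\le(1-H'_{rr})^{1/2}|w|\le C|w|\sqrt{\tau/k}.$$
In both cases $|w|^2\ge1/(Cl)$ and $|w_r|/|w|^2\le C\{l'\log(ek/j)/k\}^{1/2}$. The last bound is below $1/8$ for small $\delta_0$ and large $k$. □

*Proof of Lemma 5.* Call the cells in the statement *far*. Let $[\,\cdot\,]$ denote coordinatewise truncation to $[\min\mathcal A-1,\max\mathcal A+1]$.

*Sparse combinations.* Consider vectors $c$ with $|c|\le2$ and at most $\sqrt n$ nonzero entries, and put $t=\langle\xi,c\rangle$. These vectors have a $1/n$-net of size $e^{o(n)}$. So Bernstein's inequality shows that w.h.p. the averages over columns of $t^2$ and of $\min\{\operatorname{dist}(t,\mathcal A),1\}^2$ are uniformly within $o(1)$ of their means. By (1),
$$E(t^2-\kappa t-1)^2\ge\kappa^2\sum_rc_r^2(1-c_r)^2+(|c|^2-1)^2 .$$
Here $\kappa\ne0$ because $p\ne1/2$, and the moments of $t$ are uniformly bounded. So if $t$ is close to $\mathcal A$ in probability, then $c$ is close to a coordinate vector. (This is the argument of [7].) In that case $X^Tc$ is close to a row, by (T2). Consequently there is $\epsilon_0>0$ such that w.h.p.
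$$|x-[X^Tc]|^2\ge\epsilon_0k\quad\text{for all far $x$ and all such $c$.} \tag{5}$$

*An integral that detects a bad cell.* Fix small $\delta$ and then small $\eta\le\delta$. For general $c$, let $c^*$ retain its $\lfloor\sqrt n\rfloor$ largest coordinates in absolute value. Put $y=[X^Tc^*]$ and $s^2=|c-c^*|^2+\eta^2$.

If $|y|^2/k\le|c^*|^2+\delta$, let $\mathcal S(c)$ be the set of cells with $|\bar x|\le\delta$ and $|x-y|^2\ge\epsilon_0k$. Otherwise let it be empty. Define
$$\Xi=\int_{|c|\le1+2\delta}\ \sum_{x\in\mathcal S(c)}\prod_i\varphi_\eta(x_i-\langle\xi_i,c\rangle)\,dc,\qquad \Xi_0=(2\pi e/n)^{n/2}(2\pi)^{-k/2}.$$
Suppose some far cell $x$ violates the lemma. Substituting $c=c(x)+w$ and using (5), we get
$$\Xi\ge\int_{|w|\le\delta}e^{-n|w|^2/2}\prod_i\varphi_\eta(\langle\xi_i,w\rangle)\,dw .$$
Over all of $\mathbb R^n$ this integral equals $(2\pi/n)^{n/2}(2\pi)^{-k/2}\det(X^TX/n+\eta^2I)^{-1/2}$. The integrand is proportional to a normal density with covariance $(nI+XX^T/\eta^2)^{-1}$. By (T5), the trace of this covariance is w.h.p. below $\delta^2/2$ if $\eta$ is small. Using (T5) also for the determinant, we find that w.h.p. a violation forces $\Xi\ge e^{-\delta k}\,\Xi_0$.

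*Its expectation.* Condition on the rows in the support of $c^*$, which determine $\mathcal S(c)$. The other coordinates of $c$ are $O(n^{-1/4})$. Lindeberg replacement therefore bounds the conditional mean of the $i$th factor by $\varphi_s(x_i-y_i)+O_\eta(n^{-1/4})$. This is $(1+o(1))\varphi_s(x_i-y_i)$, since $y$ is truncated.

Draw $x$ from $\mathcal S(c)$ with weights $e^{-|x-y|^2/2s^2}$, and draw $i$ uniformly. Put $a=x_i$, $v=E\operatorname{var}(a\mid i)$ and $d^2=E(a-y_i)^2\ge\epsilon_0$. Subadditivity of entropy and Lemma 3(a) give
$$\frac1k\log\sum_{x\in\mathcal S(c)}e^{-|x-y|^2/2s^2}\le(h+O(\delta))\sqrt v-\frac{d^2}{2s^2}. \tag{6}$$
Put $\alpha^2=Ea^2=1+O(\delta)$ and $\beta^2=Ey_i^2$. Then $s^2\le\alpha^2-\beta^2+O(\delta)$. Cauchy–Schwarz and Lemma 3(b) give
$$d^2\ge\alpha^2-2\beta\sqrt{\alpha^2-v}+\beta^2\ge(\alpha^2-\beta^2)\sqrt v/\alpha .$$
Hence $s^2\sqrt v\le(1+O(\delta/\epsilon_0))d^2$. For small $\delta$, the right side of (6) is therefore at most $-\epsilon_1$, where $\epsilon_1=(1/2-h)\epsilon_0/4$.

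Finally, sum over the $e^{o(n)}$ supports of $c^*$ and use polar coordinates for $c-c^*$. This gives $\int_{|c|\le2}s^{-k}dc\le(2\pi e/n)^{n/2}e^{o(n)}$. Thus $E\,\Xi\le e^{-\epsilon_1k+o(k)}\,\Xi_0$. Take $\delta<\epsilon_1$ and apply Markov's inequality. □

*Proof of Lemma 6.* Fix $|\theta|\ge\sqrt n/L^2$. Under the Gaussian measure, the $\langle\theta,v_r\rangle$ are independent normal variables with standard deviation at least $L^{-2}$. Hence
$$Ee^{-\sqrt n\,D(\theta)}\le(CL^2n^{-1/4})^n .$$
Markov's inequality and a net of polynomial size give the nonlattice bound, also with $2L^2$ in place of $L^2$. The rest of (a) follows from $\mu_j\le n^C\gamma$, the radial density of $\mu_j$, normal tails and (T6). For $\sum c_r^3$, use Bernstein's inequality after truncating at $L/\sqrt n$.

Now take a nonlattice tuple from $\mathcal G$ with pairwise inner products $O(n^{-1/5})$. Let $\Psi$ be the joint characteristic function of the $\langle\xi,c^a\rangle$. Then
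$$|\Psi(\theta)|\le e^{-2p(1-p)D(\theta)}. \tag{7}$$
Write $e^{\theta\cdot\theta/2}\Psi(\theta)=\sum_\beta a_\beta(i\theta)^\beta$, and let $G$ be standard normal. We claim that, up to any prescribed negative power of $n$,
$$E\prod_ag_a(\langle\xi,c^a\rangle)=\sum_{|\beta|\le M}a_\beta\prod_aEg_a^{(\beta_a)}(G) \tag{8}$$
for a large enough fixed $M$.

Additive constants in the $g_a$ are handled by passing to subtuples, so we may use Fourier inversion. Three ranges of frequencies contribute negligibly:

* for $L\le|\theta|\le\sqrt n/L^2$, we have $D(\theta)\ge|\theta|^2/C$;
* for $\sqrt n/L^2\le|\theta|\le n/\sigma$, the tuple is nonlattice;
* for $|\theta|>n/\sigma$, the transforms of the bumps decay rapidly.

The function $e^{\theta\cdot\theta/2}\Psi(\theta)$ is bounded for complex $|\theta|\le n^{1/20}$. So Cauchy's estimates control its Taylor remainder on $|\theta|\le L$. This proves (8).

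For a regular tuple, the coefficients of degree $j$ in $\log\Psi+\theta\cdot\theta/2$ are $O_\prec(n^{-j/4})$. For $j=2,3$ this is regularity, and for $j\ge4$ it follows from the bound on $\max|c_r|$. Hence $a_\beta\prec n^{-|\beta|/4}$, and $a_\beta=0$ for $|\beta|=1$.

The values of $EU^{(j)}(G)$ for $j=0,1,2,3$ are $1,0,O(\sigma^2),\kappa$. The later values are bounded, and $E\,GU(G)=0$. So (8) gives (b) and the first part of (d). It also gives
$$\bar U=1+C_3\sum c_r^3+C_4\sum c_r^4+O_\prec(n^{-5/4}),$$
$$EU'(t)U'(t')=\kappa^2\Big\{\frac{q^2}2+\frac{\kappa^2-2}4\sum c_r^2c_r'^2\Big\}+O_\prec(n^{-5/4}),$$
where $C_3,C_4$ are bounded and do not depend on $c$. These imply (c) and the rest of (d).

In (e), the mixed third cumulants are $O(L/\sqrt n)$, and all other coefficients except the covariance are $O(L^C/n)$. Apart from terms of size $L^C/n$, the sum (8) then contains only powers of $q$, possibly times one mixed third cumulant. A nonconstant term of this kind needs $\beta_1,\beta_2\ge3$ to contribute. It is therefore $O(|q|^3+q^2L/\sqrt n)$. □

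*Proof of Lemma 7.* Put $K=EU(t)U(t')$, so that $EV(c)V(c')\le K^{|J|}$. The density of $q$ is at most $C\sqrt n(1-q^2)^{(n-3)/2}$. There are four cases.

*Case 1: nonlattice, $|q|\le n^{-1/5}$.* Lemma 6(e) gives $K^{|J|}\le\exp\{o(nq^2)+L^C\}$. Cauchy–Schwarz and Lemma 6(a) make the integral negligible once $C_0$ is large.

*Case 2: nonlattice, $|q|>n^{-1/5}$, $1-q^2\ge L^{-2}$.* For $|\theta|\le L^3$, $\Psi$ equals the corresponding normal characteristic function times $1+O_\prec(n^{-1/2})$. Larger frequencies are negligible as before. Thus, for $a,b\in\mathcal A$,
$$\sqrt{1-q^2}\;EU_a(t)U_b(t')=\pi_a\pi_bw_{ab}(q)+O_\prec(n^{-1/2}),\qquad w_{ab}(q)=\exp\frac{2qab-q^2(a^2+b^2)}{2(1-q^2)} .$$
The functions $w_{ab}$ extend continuously to $[-1,1]$. We claim that there are bounded $\alpha(q),\beta(q)$ with
$$\sum_{a,b}\pi_a\pi_bw_{ab}(q)e^{\alpha a+\beta b}\le e^{-q^2/C}. \tag{9}$$
Near $q=0$ take $\alpha=\beta=0$. Mehler's formula makes the sum $\sqrt{1-q^2}\,(1+O(|q|^3))$.

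For other $q$, convex duality identifies the infimum over $\alpha,\beta$ of the logarithm of the sum. It is the maximum of $E\log w_{ab}-I(a;b)$ over couplings of $\pi$ with itself, where $I$ is mutual information. If $|q|<1$ and the coupling has correlation $\rho$, Lemma 3 gives
$$E\log w_{ab}=\frac{q\rho-q^2}{1-q^2}\le\frac{1-\sqrt{1-\rho^2}}2,\qquad I(a;b)\ge h\big(1-\sqrt{1-\rho^2}\big).$$
The difference is negative when $\rho\ne0$, and also when $\rho=0\ne q$. At $q=\pm1$ only couplings with $a=\pm b$ count, and the difference is $1/2-h$. Compactness now gives (9).

Inserting these exponential weights, we obtain
$$EV(c)V(c')\le(1-q^2)^{-|J|/2}\exp\{O(n^{0.55})-nq^2/C\}.$$
Since $nq^2\ge n^{0.6}$, the integral is negligible.

*Case 3: not nonlattice, $1-q^2\ge L^{-2}$.* The argument combines the subadditivity idea of Halász [9] with exposure of one coordinate at a time, in the spirit of Tikhomirov [17]. By (7), $K\le CN+1$, where
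$$N=\int_{\mathbb R^2}\exp\{-\sigma^2|\theta|^2/n^2-2p(1-p)D(\theta)\}\,d\theta\le n^C .$$
Pairs with $N\le n^{1/5}$ contribute negligibly, by Lemma 6(a). It suffices to show that, for $y\ge n^{1/5}$, the pairs in this case with $N>y$ have measure at most $(n^{-0.1}/y)^n$. We then sum over dyadic $y$.

All $v_r$ lie in the disc $\mathcal B$ of radius $3L/\sqrt n$, and $\sum v_rv_r^T\succeq I/(CL^2)$. Random thinning yields a set of at most $2n^{0.9}$ indices on which $\sum v_rv_r^T\succeq n^{-0.11}I$. At a cost $e^{o(n)}$, fix that set and expose its coordinates first.

Let $N_j$ be the integral using only the first $j$ terms of $D$, and let $\lambda_j$ be its normalized integrand. Put
$$d_j(v)^2=\int\sin^2(\Delta\langle\theta,v\rangle)\,d\lambda_j(\theta).$$
The function $d_j$ is continuous, even and subadditive. Also $N_{j+1}\le N_j\{1-d_j(v_{j+1})^2/C\}$. Hence, if $N>y$, all but $O(L\sqrt n)$ steps have $d_j(v_{j+1})\le\epsilon:=n^{-1/4}$.

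Consider a step after the initial set, with $N_j>y$. The density $\lambda_j$ is positive definite, so its Fourier transform $1-2d_j^2$ is nonnegative. Its mean under $N(0,L^8I/n)$ is
$$\int e^{-2\Delta^2L^8|\theta|^2/n}\,d\lambda_j\le Cn^{0.11}/y .$$
Here we used that the initial set contributes at least $n^{-0.11}|\theta|^2/C$ to $D$ when $|\theta|\le\sqrt n/L^2$. It follows that $\{d_j\le1/2\}\cap2\mathcal B$ has area $O_\prec(n^{-0.89}/y)$.

This is less than the area of $\mathcal B$. By continuity, $\mathcal B$ contains points at which $d_j=3\epsilon i$, for each integer $1\le i\le1/(8\epsilon)$. The translates of $\{d_j\le\epsilon\}\cap\mathcal B$ by these points are disjoint and lie in $\{d_j\le1/2\}\cap2\mathcal B$.

The conditional probability that $v_{j+1}\in\{d_j\le\epsilon\}\cap\mathcal B$ is therefore $O_\prec(n^{-0.14}/y)$. Multiplying over $n-O(n^{0.9})$ steps, and summing over the $e^{o(n)}$ choices of exceptional steps, gives the required bound.

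*Case 4: $1-q^2<L^{-2}$.* For one choice of sign, $|c\mp c'|\le3/L$. By Hoeffding's inequality, the probability that more than $n/\sqrt L$ columns have $|t_i\mp t_i'|>\Delta/2$ is at most $e^{-nL^{3/2}/C}$. This event can be ignored because $V\le n^{Cn}$.

Outside it, the coordinates of $x(c)$ in $J$ leave only $e^{o(n)}$ possibilities for those of $x(c')$. So it suffices to bound $e^{o(n)}E[V(c)\max_x\Omega(x)]$ uniformly in $c\in\mathcal G$, where
$$\Omega(x)=\int_{\mathcal G}\prod_{i\in J}U_{x_i}(t_i)\,d\gamma,\qquad\Big|\sum_{i\in J}x_i\Big|\le2n^{0.55}.$$

We estimate a determinant through distances, as in [15]. Call $i\in J$ good if $i\le n-\sqrt n$ and the squared distance of $\xi_i$ from the span of the earlier columns is at least $(1-n^{-1/8})(n-i+1)$. Let $n-N'$ be the number of good indices.

The map from $c$ to the good $t_i$ has Jacobian at least $\sqrt{n!}\,e^{-o(n)}n^{-N'}$. Its fibers in $\mathcal G$ have volume at most $4^{N'}$. On $\mathcal G$, the density of $\gamma$ is $(n/2\pi e)^{n/2}e^{o(n)}$. Finally, $\int U_a=(1+o(1))\pi_a/\varphi_1(a)$. Together these give
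$$\Omega(x)\le n^{CN'}e^{o(n)}\prod_{i\in J}\pi_{x_i}e^{x_i^2/2}=n^{CN'}e^{-(h-1/2)k+o(k)}. \tag{10}$$
By (T1), an index $i\in J$ with $i\le n-\sqrt n$ is bad with conditional probability at most $2e^{-n^{1/4}/C}$. Successive conditioning and Lemma 6(c) give $E[V(c)n^{CN'}]\le e^{o(n)}$, which completes this case.

The last assertion of the lemma follows from (10), since w.h.p. $N'=O(\sqrt n)$. □

*Proof of Lemma 8.* Put $k'=k-|I|$ and $Y=\prod_{i\notin I}U(t_i)$. For fixed $s\ge1$ put
$$Y_s=\bar U^{k'}\sum_{S\subset I^c,\ |S|<s}\ \prod_{i\in S}\{U(t_i)/\bar U-1\}.$$
Define $Z^{(s)}$ by replacing $1\{x(c)\in\mathcal T\}Y$ with $Y_s$ in $Z$. Write $E(Z-Z^{(s)})^2$ as an integral over pairs. The functions $g_i$ and $Y_s$ are polynomially bounded, and $EY=n^{o(1)}$. So irregular pairs contribute negligibly, by Lemmas 6(a) and 7.

For a regular pair, Lemma 6(b) gives
$$\vartheta:=\frac{EU(t)U(t')}{\bar U(c)\bar U(c')}-1\prec n^{-3/2}.$$
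Under the law reweighted by $Y(c)$, or by $Y(c)Y(c')$, the $x_i(c)$ with $i\notin I$ are independent and bounded. Their means are $O_\prec(n^{-1/2})$, by Lemma 6(d). So Hoeffding's inequality lets us drop the indicators of $\mathcal T$ at negligible cost. By independence of the columns, what remains is
$$\prod_{i\in I}Eg_i(t)g_i(t')\;\{\bar U(c)\bar U(c')\}^{k'}\sum_{a\ge s}\binom{k'}a\vartheta^a\prec n^{-(\varrho+s)/2}. \tag{11}$$
The case $s=1$ is (4).

Next write $E(Z^{(s)})^{2d}$ as an integral over $2d$-tuples. The integrand is polynomially bounded, so only regular tuples matter. The columns in $I$ contribute $O_\prec(n^{-2d\varrho/4})$. In the product of the $Y_s$, a column occurring once has mean zero. A column occurring more than once contributes $O_\prec(n^{-3/2})$ and can be chosen in at most $k$ ways.

Thus $E(Z^{(s)})^{2d}\prec n^{-2d\varrho/4}$. Since $d$ and $s$ are arbitrary, Markov's inequality and (11) give $Z\prec n^{-\varrho/4}$. □

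*Proof of Lemma 9.* Let $d=|I|$. By Lemma 6(d), the kernel $n^dE\,\Phi_I(c)\Phi_I(c')$ differs from $P_0(\sqrt k\langle\hat z,\hat z'\rangle)^d$ by $O_\prec(n^{-1/4})$ in every $L^2(\mu_j\otimes\mu_{j'})$. The latter kernel has bounded Hilbert–Schmidt norm, which gives the first assertion.

That kernel is rotation invariant on the sphere. Its eigenvalues on nonconstant spherical harmonics have multiplicity at least $k$, so they are $O(k^{-1/2})$.

Put $\bar Z=\int\chi\bar U^k\,d\mu_0=n^{o(1)}$. By Lemma 6(c), the signed measure
$$\alpha=\chi\bar U^{k-d}\mu_j/\bar Z-\mu_0$$
has total mass $O_\prec(n^{-1/4})$, and $|\alpha|\le n^{o(1)}(\mu_j+\mu_0)$. The kernel estimates therefore give $E(\int\Phi_I\,d\alpha)^2\prec n^{-d-1/4}$. Combining this with (4), we obtain
$$E\sum_I\{Z_j(I)/\bar Z-\zeta(I)\}^2\prec n^{-1/4}.$$
For empty $I$, (4) shows that w.h.p. $\nu(1)/\bar Z=1+O(n^{-1/5})$. This proves the $\ell^2$ bound.

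Let $M$ be the matrix in the last assertion, and expand
$$E\operatorname{tr}(MM^T)^2=\sum E\,M_{IJ}M_{I'J}M_{I'J'}M_{IJ'} .$$
Taking moments and using Lemma 6(b) gives $\zeta(I)\prec n^{-|I|/2}$. So terms with a repeated index sum to $O_\prec(1/n)$.

Every other term equals $\operatorname{tr}(T_IT_JT_IT_J)$, where $T_I$ is the operator $E\{(\Phi_I-\zeta(I))\otimes(\Phi_I-\zeta(I))\}$ on $L^2(\mu_0)$. By the kernel estimates, $n^{|I|}T_I$ has bounded Hilbert–Schmidt norm and operator norm $O_\prec(n^{-1/4})$. Hence $E\|M\|^4\prec n^{-1/2}$, and Markov's inequality finishes the proof. □

*Proof of Theorem 10.* Define
$$m=\sum_i\zeta(i)u_i,\qquad\Gamma_0=\sum_{i,j}\{\zeta(i,j)-\zeta(i)\zeta(j)\}u_iu_j^T .$$
By Lemma 9, after discarding an event of arbitrarily small probability, $|m|$ and $\|\Gamma_0\|_F$ are bounded and $\|\Gamma_0\|=O(n^{-1/9})$. All estimates below are uniform in the test vectors and matrices.

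*Step 1: moments.* Consider a product of boundedly many factors $\langle b,z\rangle$ and $z^TAz$, with $|b|$ and $\|A\|_F$ bounded and $A\in\mathcal W$. To integrate it against $\nu$, remove every $z$ by means of (3).

As in Wick's formula, the result is a sum over partial pairings of the $z$'s, here with coefficients $1+O_\prec(1/n)$. A pairing joins the factors into *chains*, each of which is a scalar, a vector $y$ or a matrix $B$. These have bounded norm (Frobenius norm for matrices), since each $A$ is traceless. Each unpaired $z$, which we call a *leg*, becomes a derivative of $\chi W$.

Derivatives of $\chi$ are supported on $\mathcal G\setminus\mathcal G_0$, and contribute negligibly by Lemma 6(a) and (c). Otherwise each leg is assigned to a column. An assignment contributes a product of entries $\langle y,u_i\rangle$ and $\langle u_i,Bu_{i'}\rangle$, times a quantity $Z$ from Lemma 8.

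Group the legs into blocks according to their columns. In the bound of Lemma 8, a block of size one gives a factor $n^{-1/2}$, a block of size two gives $n^{-1/4}$, and a larger block gives $1$.

We use the following consequence of Cauchy–Schwarz, proved by summing one index at a time. If every index occurs in at least two nonnegative arrays, then the sum of their product is at most the product of their $\ell^2$ norms.

Our arrays have bounded $\ell^2$ norms because $\|\mathcal U\|\le C$. For a block of size one, insert the constant array $n^{-1/2}$ as the second array. A diagonal entry $\langle u_i,Bu_i\rangle$ is zero if $B$ is a single factor from $\mathcal W$. If $B=B'B''$, it is at most $|B'^Tu_i|\,|B''u_i|$ in absolute value, and this counts as two arrays.

It follows that every moment under $\bar\nu$ is $O_\prec(1)$, and that terms with a block of size two are $O_\prec(n^{-1/4})$. When all blocks have size one, apply Lemma 9 to split off one chain at a time. Such a term equals the product of its scalars times
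$$\prod_y\langle y,m\rangle\prod_B\big(m^TBm+\langle B,\Gamma_0\rangle\big)+O(n^{-1/9}). \tag{12}$$

*Step 2: the shifts are spread out.* Apply Step 1 to $\langle u_i,z\rangle=t_i-t_0\bar\xi_i$. Lemma 8 gives $\bar\nu(t_i)\prec n^{-1/4}$. Hence $\max_i|\langle u_i,m\rangle|=O(n^{-1/9})$.

Let $\Gamma$ be the orthogonal projection of $\Gamma_0$ on $\mathcal W$. We claim $\|\Gamma\|=O(n^{-1/9})$. With $Q_i=u_iu_i^T-|u_i|^2I/k$, write
$$\Gamma_0-\Gamma=(\operatorname{tr}\Gamma_0/k)I+\sum_i\beta_iQ_i .$$
The Gram matrix of the $Q_i$ has diagonal entries $1+o(1)$ and other entries $O_\prec(1/n)$.

Its off-diagonal part has norm $o(1)$ w.h.p., because the expected trace of its fourth power tends to zero. Indeed, the four variables $\sqrt n\langle u_i,u_j\rangle$ around a cycle of distinct indices converge, with all moments, to independent standard normals.

Thus $|\beta|=O(1)$. Taking the inner product with $Q_i$ now gives $\beta_i=O(n^{-1/9})$, which proves the claim.

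*Step 3: removing the mean.* Put $\hat m=m/|m|$ and $\hat\Gamma=\Gamma/\|\Gamma\|_F$, and define
$$Y_1=\langle\hat m,z\rangle,\qquad Y_2=z^T\hat\Gamma z/\sqrt2 .$$
If $|m|<n^{-1/18}$, omit $Y_1$ in what follows; the terms it would cancel are already $O(n^{-1/18})$. Likewise omit $Y_2$ if $\|\Gamma\|_F<n^{-1/18}$. For the variables retained, $\max_i|\langle u_i,\hat m\rangle|$ and $\|\hat\Gamma\|$ are $O(n^{-1/18})$.

Expand $\bar\nu(Y_1^{j_1}Y_2^{j_2}f)$ as in Step 1. A block with three or more legs contains a leg from a chain not involving $f$. Fix the index of that block and sum over the other indices. That leg leaves a factor $O(n^{-1/18})$, and two other legs make the remaining sum bounded. So only the terms (12) matter.

A chain containing $\hat\Gamma$ contributes $O(n^{-1/18})$, unless it is $\hat\Gamma$ alone or a closed chain of two matrices. This uses the bound on $\|\hat\Gamma\|$ and the inequality $|\langle B'B'',\Gamma_0\rangle|\le\|B'\|_F\|B''\|_F\|\Gamma_0\|$.

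The surviving pairings are those of Wick's formula for independent $z^*\sim N(m,I)$ and $Y_2^*\sim N(\|\Gamma\|_F/\sqrt2,1)$. With $Y_1^*=\langle\hat m,z^*\rangle$, they give
$$\bar\nu(Y_1^{j_1}Y_2^{j_2}f)=E\Big[(Y_1^*)^{j_1}(Y_2^*)^{j_2}\big\{f(z^*)+\sqrt2\langle A,\hat\Gamma\rangle Y_2^*\big\}\Big]+O_\prec(n^{-1/18}). \tag{13}$$
Since $\operatorname{tr}A=0$,
$$E\{f(z^*)\mid Y_1^*\}=\hat m^TA\hat m\,\{(Y_1^*)^2-1\}+\langle b,\hat m\rangle Y_1^* .$$

For $Y\sim N(\tau,1)$, there is a polynomial $P_\tau$, bounded below by a positive constant, with
$$E\,P_\tau(Y)(1,Y,Y^2)=(1,0,1).$$
Indeed, the attainable vectors form a convex cone. Polynomials are dense in the relevant weighted $L^2$ space, so their squares approximate any density. Thus $(1,0,1)$ is interior to the closure of the cone, and hence to the cone. By continuity and compactness, the degree, coefficients and lower bound can be controlled uniformly for bounded $\tau$.

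Let $P$ be the product of these polynomials in $Y_1$ and $Y_2$. Then $P\ge1/C$, and (13) gives
$$\bar\nu(Pf)\prec n^{-1/18}. \tag{14}$$

*Step 4: negative values.* In the expansion of $\bar\nu(f^2)$, a block with three or more legs forces a factor $\langle u_i,Au_i\rangle=0$. Hence (12) gives
$$\bar\nu(f^2)\ge2\|A\|_F^2+|b+2Am|^2-o(1)\ge1/C .$$
By Hölder's inequality, $\bar\nu(Pf^2)^3\le\bar\nu(P|f|)^2\,\bar\nu(Pf^4)$. Step 1 therefore yields $\bar\nu(P|f|)\ge n^{-o(1)}$. By (14), the negative part $f_-$ also satisfies $\bar\nu(Pf_-)\ge n^{-o(1)}$. Finally,
$$\bar\nu(Pf_-)\le\bar\nu(P)/n+\bar\nu(P^2f^2)^{1/2}\,\bar\nu\{f\le-1/n\}^{1/2},$$
and the moments on the right are $O_\prec(1)$. □

*Proof of Theorem 1.* (a) Some nonzero affine function vanishes on the data. Its square is a direction of recession, and it is positive on some cell.

(b) Adding observations cannot create directions of recession, so take $n=k+1$. Work on the event where Theorem 10 holds for both values of $R$.

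Each cell has a unique $z_x$ with $x_i=\bar\xi_i+\langle u_i,z_x\rangle$ for all $i$. The observations correspond to $z=\sqrt n(e_r-\mathbf 1/n)$, where $e_r$ is a coordinate vector. These points have mean zero, identity covariance and squared length $k$.

Let $F$ be centered and not identically zero on the cells. Subtract suitable multiples of the polynomials $x_i^2-\kappa x_i-1$, which vanish on all cells. We can then write
$$F(x)=f(z_x)+\lambda(|z_x|^2-k),\qquad f(z)=z^TAz+\langle b,z\rangle,\quad A\in\mathcal W .$$
Centering makes the constant term zero, and $\|f\|+|\lambda|>0$.

Choose $R^2=k-1$ if $\lambda\ge0$, and $R^2=k+L^2$ otherwise. Then $\lambda(|z|^2-k)\le-|\lambda|$ on the support of $\nu$. Also $|z-z_{x(c)}|\le n^{-9}$ there, by the choice of $\sigma$. By Theorem 10, on a set of $\bar\nu$-measure at least $1/n$,
$$F(x(c))\le-\|f\|/n-|\lambda|+O(n^{-8})(\|f\|+|\lambda|)<0 .$$
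So $F$ is not a direction of recession, and the MLE exists.

By Lemma 7, at least $e^{(h-1/2)k-o(k)}$ cells have $F\le0$. If the centered $F$ gives the fitted distribution, the likelihood equations show that its entropy is $\log\sum_xe^{-F(x)}$. The entropy bound follows.

(c) First let $n=k+l$, and define $F$ by (2). Since $c(X_r)=He_r$, it vanishes on the data when
$$\sum_sH_{rs}^2\,\omega_s=k/n-H_{rr}-2\bar X_r^2/\delta^2\quad\text{for all }r .$$
We have $\sum_sH_{rs}^2=H_{rr}=1-o(1)$. So the matrix $(H_{rs}^2)$ is within $o(1)$ of the identity in the maximum row sum norm. W.h.p. $\max_r\bar X_r^2=O(L/k)$. By Lemma 4, there is thus a solution with $\max_r|\omega_r|=O(k^{-1/2})$.

For a cell covered by Lemma 4,
$$F(x)=F(x)-F(X_r)\ge(1-o(1))|w|^2-2|w_r|-O(k^{-1/2})|w|-O(L/k)>0 .$$
For every other unobserved cell, $F(x)>0$ by Lemma 5. Hence the LCM is supported on the observed cells. It is saturated there, because $(H_{rs}^2)$ is invertible, so its MLE is the empirical distribution.

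For a smaller sample, regard it as the first rows of this one. By saturation, some quadratic is zero on the retained rows and one on the others. Add a sufficiently small positive multiple of it to $F$. □

*Proof of Corollary 2.* If $h>1/2$, the support of the LCM is the whole table. If $h<1/2$, the null model is already saturated on that support, so the alternative adds no dimensions. □
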